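# Order-free sequential sampling of sparse decomposable graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Christmas tree algorithm generates a decomposable graph one node at a time, but it operates on junction trees and its output depends on the order of the nodes. For every number $p$ of nodes, we construct node-by-node generators that operate on the graphs themselves, reach every decomposable graph, and give the same law for every insertion order. Each step takes polynomial time, and so does the exact computation of the transition probabilities and of the probability of any induced subgraph. The laws are sparse, with any prescribed rational edge probability in $(0,2/p)$. They rest on a determinant identity for perfect directed acyclic graphs, which contains the tree formulas of Cayley and Moon. In contrast, the transition probabilities are #P-hard to compute for the uniform law, and for every clique–separator factorization law whose potentials are positive, efficiently computable and dependent on size only.

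## 1. Introduction

A graphical model with a decomposable graph splits into one piece per clique, and Bayesian structure learning is often confined to such graphs for this reason. The restriction makes the prior harder to handle. For unrestricted graphs, the Erdős–Rényi law can be generated node by node in any order, and every induced subgraph has an explicit probability. The Chinese restaurant process does the same for disjoint unions of complete graphs. This paper gives a counterpart whose support is the whole class of decomposable graphs on $p$ nodes.

Most priors in use are clique–separator factorization laws, see Bornn and Caron [2011], Byrne and Dawid [2015] and Green and Thomas [2018]. They include the uniform law and the sparse binomial prior of Jones et al. [2005], whose edge parameter is $2/(p-1)$. These laws are usually explored by Markov chains, as in Giudici and Green [1999] and Green and Thomas [2013]. Hébert-Johnson et al. [2023] sample the uniform law exactly in polynomial time, by a dynamic program which does not add the nodes in a prescribed order. Independent random subtrees of a latent tree, as used by Elmasri [2022], treat the nodes symmetrically. The probability of a graph is then a sum over latent representations, for which we know of no efficient evaluation.

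Node-by-node generators were given by Markenzon et al. [2008] and by Olsson et al. [2018], whose Christmas tree algorithm (CTA) is the closest earlier work. The CTA has full support and tractable transition probabilities, and Olsson et al. [2019] use it for sequential Monte Carlo (SMC). Its authors name the transition probabilities as the main obstacle to working directly with graphs. They work with junction trees instead, which requires a backward kernel and a count of junction trees for each particle.

We remove this obstacle and the dependence on the order together. For rational $1=f_0,f_1,\dots,f_{p-1}$ with $0<f_{k+1}<f_k/p$, we construct an exchangeable law with full support under which $k$ given nodes form a complete set with probability $k!\,f_1\cdots f_{k-1}$. Its marginals and its node-by-node transitions can be evaluated and sampled in polynomial time. To our knowledge, no law on decomposable graphs with all these properties was known. Our hardness theorem shows that the standard laws lack them unless #P problems are solvable in polynomial time. At the level of oriented graphs, the construction also allows small edge-specific probabilities. The exchangeable laws have mean degree below two, and we show that this construction cannot exceed two.

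Several tools are borrowed. The parents of a new node follow the measure of Shearer [1985]. The main identity combines the expansion behind the matrix-tree theorem (Chaiken [1982]) with the cancellation familiar from meet-distributive lattices (Edelman [1980]). The step that selects children is a determinantal relative of Hurwitz's binomial identity, see Pitman [2002]. The summation over orientations is a weighted version of recursions of He et al. [2015] and Wienöbst et al. [2021], and the hardness proof uses interpolation as in Valiant [1979].

Section 2 fixes the notation. Section 3 states the identity and defines the law, and Section 4 gives the expansion algorithm. Section 5 passes to undirected graphs and contains the main result, Theorem 5, followed by the hardness theorem. Applications are discussed in Section 6. The proofs are collected in Appendix A, and Appendix B describes a sampling subroutine.

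## 2. Preliminaries

**Graph theory and notation.** Let $V=\{1,\dots,p\}$. We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$. Connectedness and components of a node set refer to the induced subgraph, and $\mathrm{neig}(X)$ is the set of nodes outside $X$ with a neighbor in $X$. The empty set is complete, and a clique is a maximal complete set. A graph is decomposable if it has no chordless cycle of length at least four. The *link* $L(T)$ of a complete set $T$ consists of the nodes outside $T$ that are adjacent to all of $T$.

In a directed acyclic graph (DAG), these notions refer to the skeleton. The parents of $v$ are denoted by $\mathrm{pa}(v)$. The descendants $\mathrm{De}(u)$ include $u$, and the ancestors $\mathrm{An}(S)$ include $S$. "First" and "last" refer to a topological order. Inclusion between DAGs is inclusion of directed edge sets, and $|D|$ is the number of edges of $D$.

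**Definition 1** (Perfect DAG). A DAG is *perfect* if all its parent sets are complete. The set of perfect DAGs on $A\subseteq V$ is denoted by $\mathcal D_A$.

Induced subgraphs of perfect DAGs are perfect. The next theorem is obtained from maximum cardinality search started in $T$.

**Theorem 1** (Tarjan and Yannakakis [1984]). *A graph is decomposable if and only if it is the skeleton of a perfect DAG. Given a complete set $T$, such a DAG with no edge entering $T$ from outside can be found in polynomial time.*

For a complete set $T$, put $\mathrm{Ch}(T)=\{v:\mathrm{pa}(v)=T\}$.

**Lemma 1.** *Let $T$ be a complete set in a perfect DAG.*

I) *Every nonempty connected set $X$ has exactly one node without a parent in $X$, called its source. All nodes of $X$ are reached from the source by directed paths in $X$.*

II) *For $u\in\mathrm{Ch}(T)$, the set $\mathrm{De}(u)$ is a component of the complement of $T$, and $C_u:=\mathrm{De}(u)\cap L(T)$ is a component of $L(T)$ with source $u$.*

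III) *Each $c\in L(T)$ is either a parent of the last node of $T$ or satisfies $T\subseteq\mathrm{pa}(c)\subseteq T\cup L(T)$. The set $C_0:=L(T)\setminus\bigcup_{u\in \mathrm{Ch}(T)}C_u$ is empty or a single component of $L(T)$.*

Running times are polynomial in $p$ and the bit length of the rational parameters. We allow exact draws from a list of rational probabilities. With fair random bits only, the sampling bounds hold in expectation.

## 3. A determinantal law for perfect DAGs

A *weight system* assigns a real number $f_v(Q)$ to each $v\in V$ and $Q\subseteq V-v$, with $f_v(\emptyset)=1$. For disjoint sets $T,X$ not containing $v$, and a graph on a superset of $X$, define
$$h_v(T,X)=\sum_{Q\subseteq X\text{ complete}}(-1)^{|Q|}f_v(T\cup Q),\qquad d_v(T,X)=f_v(T)-h_v(T,X).$$
The function $d_v(T,\cdot)$ is additive over disjoint sets with no edges between them.

Let $D\in\mathcal D_A$ and let $T$ be complete. Write $e_v$ for the unit row vector with index $v$, and put $e_0=0$. Let $M_T$ be the square matrix indexed by $\mathrm{Ch}(T)$ with rows
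$$r_v=f_v(T)\,e_v-\sum_{u\in\mathrm{Ch}(T)\cup\{0\},\ u\ne v}d_v(T,C_u)\,(e_v-e_u).\tag{1}$$
With the empty determinant equal to one, we set
$$W(D)=\prod_T\det M_T .$$
If the weights do not depend on $v$, then $M_T$ is a multiple of the identity plus a matrix of rank at most one, which gives
$$W(D)=\prod_{T:\ \mathrm{Ch}(T)\ne\emptyset}h(T,C_0)\;h(T,L(T))^{|\mathrm{Ch}(T)|-1}.\tag{2}$$
Factors with exponent zero are omitted.

**Theorem 2.** *For every weight system, every $A\subseteq V$ and every $H\in\mathcal D_A$,*
$$\sum_{D\in\mathcal D_A,\ D\supseteq H}W(D)=\prod_{v\in A}f_v(\mathrm{pa}_H(v)).\tag{3}$$
*In particular, $\sum_{D\in\mathcal D_A}W(D)=1$.*

**Example 1.** Give singletons the weight $1/p$ and larger sets the weight zero. By (2), every rooted tree on $V$ has $W=p^{-(p-1)}$, and $W$ vanishes elsewhere on $\mathcal D_V$. The normalization is then Cayley's formula. Now sum (3) over the rootings of a forest with components of sizes $n_1,\dots,n_q$. This shows that $p^{q-2}n_1\cdots n_q$ trees contain the forest, which is the formula of Moon [1970] used by Thomas and Green [2009] to count junction trees.

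**Definition 2** (Admissible weights). A positive weight system is *admissible* if there are numbers $\theta_{vc}\ge0$ with $f_v(Q+c)\le\theta_{vc}f_v(Q)$ for all $c\notin Q+v$, such that one of the following holds.

- (A1) $\sum_c\theta_{vc}<1/3$ for every $v$.
- (A2) Neither $f_v(Q)=f(Q)$ nor $\theta_{vc}=\theta_c$ depends on $v$, and $\sum_c\theta_c<1$.

We use two families. *Size weights* are $f_v(Q)=f_{|Q|}$ with $0<f_{k+1}<f_k/p$, and they satisfy (A2). *Edge weights* are $f_v(Q)=\prod_{c\in Q}w_{cv}$ with $w_{cv}=w_{vc}>0$ and $\sum_{c\neq v}w_{cv}<1/3$, and they satisfy (A1). Grouping the complete sets by their last node gives
$$d_v(T,X)=\sum_{c\in X}\ \sum_{Q\subseteq\mathrm{pa}(c)\cap X}(-1)^{|Q|}f_v(T\cup Q\cup\{c\}).\tag{4}$$
The inner sum is a binomial sum for size weights and a product for edge weights. In both cases $h$, $d$ and $W$ are therefore computable in polynomial time.

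**Theorem 3.** *For admissible weights, $W$ is a strictly positive probability distribution on each $\mathcal D_A$. If $D$ has this law on $\mathcal D_V$, then*

I) *$D[A]$ has law $W$ on $\mathcal D_A$ for every $A\subseteq V$;*

II) *$D[A]$ and $D[B]$ are independent whenever $A\cap B=\emptyset$;*

III) *for size weights, $k$ given nodes form a complete set with probability $k!\,f_1\cdots f_{k-1}$, and for edge weights, $u$ and $v$ are adjacent with probability $2w_{uv}$.*

The bound imposed on size weights is nearly necessary.

**Proposition 1.** *If $f_v(Q)=f_{|Q|}$ and $W>0$ on $\mathcal D_V$, then $(p-k-1)f_{k+1}\le f_k$ for $0\le k\le p-2$. In particular, the mean degree is at most two.*

## 4. Perfect DAG expansion

Fix admissible weights, $D\in\mathcal D_A$ and $z\notin A$. An expansion $D_+\in\mathcal D_{A+z}$ with $D_+[A]=D$ is described by the parents $S$ and the children $R$ of $z$. A pair $(S,R)$ arises in this way exactly when
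$$S\text{ is complete},\qquad R\cap\mathrm{An}(S)=\emptyset,\qquad \mathrm{pa}(u)\subseteq S\cup R\ \text{ for all }u\in R.\tag{5}$$
Here and below, parents, links and ancestors refer to $D$.

**4.1. Sampling the parents.** We give each complete set $S$ the probability $h_z(S,L(S))$. For complete $Q\subseteq Y\subseteq A$, it holds that
$$\Pr(S\cap Y=Q)=h_z(Q,L(Q)\cap Y).\tag{6}$$
Thus $S$ can be drawn by deciding on one node at a time.

**4.2. Sampling the children.** Call $T$ *active* if $T\cap\mathrm{An}(S)\subseteq S$ and either $\mathrm{Ch}(T)\ne\emptyset$ or $T=S$. For each active $T$ we draw a subset $J_T$ of $U:=\mathrm{Ch}(T)\setminus\mathrm{An}(S)$. Its members will become children of $z$, provided that $z$ ends up adjacent to all of $T$. Larger sets $T$ are treated first, and $J_T=\emptyset$ for inactive $T$.

For active $T$, at most one member of $\mathrm{Ch}(T)$ lies in $\mathrm{An}(S)$, and none does if $T=S$. The *anchor* $o$ is this member if it exists. We put $o=z$ if $T=S$, and $o=0$ in the remaining case. If $o=z$, we put $C_z=\emptyset$ and enlarge $M_T$ by the index $z$, with the row $r_z$ given by (1).

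Next we compute the prospective neighbors $X\subseteq L(T)$ of $z$. Going through $L(T)$ in topological order, we put $c$ in $X$ if one of the following holds:

- (a) $c\in S\cup U$;
- (b) $c$ is a parent of a node of $T\setminus S$;
- (c) $T\subsetneq\mathrm{pa}(c)\subseteq T\cup X$ and $c\in J_{\mathrm{pa}(c)}$.

For distinct $u,v\in U$, let $y_v=h_v(T+z,X\cap C_o)$ and $a_{vu}=d_v(T+z,X\cap C_u)$. The row $r_v$ is the sum of the following *options*:
$$\begin{aligned}
\text{in:}&\quad y_v(e_v-e_o)-\textstyle\sum_{u\in U-v}a_{vu}(e_v-e_u),\\
\text{point to }u\in U-v:&\quad a_{vu}(e_v-e_u),\\
\text{out:}&\quad r_v-y_v(e_v-e_o).
\end{aligned}\tag{7}$$
We replace each row $r_v$, $v\in U$, by one of its options, with joint probability proportional to the resulting determinant (see Appendix B). A cycle of pointers gives determinant zero. Hence there is a unique set $J_T\subseteq U$ such that
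$$v\in J_T\iff v\text{ chose "in" or points to a node outside }J_T.\tag{8}$$

> **Algorithm 1: The expansion kernel.**
> Input: $D\in\mathcal D_A$ and $z\notin A$. Output: $D_+\in\mathcal D_{A+z}$.
> 1. Draw $S$ using (6).
> 2. For the active sets $T$ in order of decreasing size, draw $J_T$ using (7) and (8).
> 3. Put $R=\emptyset$. In topological order, add $u$ to $R$ if $\mathrm{pa}(u)\subseteq S\cup R$ and $u\in J_{\mathrm{pa}(u)}$.
> 4. Return $D$ together with the edges from $S$ to $z$ and from $z$ to $R$.

**Theorem 4.** *For admissible weights, Algorithm 1 is well defined and returns each expansion $D_+$ of $D$ with probability $W(D_+)/W(D)$. For rational size weights or edge weights, it runs in polynomial time.*

## 5. Computing the probability of a decomposable graph

For a decomposable graph $G$, let $P(G)$ be the sum of $W(D)$ over the perfect DAGs with skeleton $G$. This sum can have $p!$ terms, but for size weights it is tractable.

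> **Algorithm 2: The graph expansion kernel.**
> Input: a decomposable graph $G$ on $A$ and $z\notin A$.
> 1. Draw a perfect DAG $D$ with skeleton $G$, with probability $W(D)/P(G)$.
> 2. Apply Algorithm 1 and return the skeleton of the result.

**Theorem 5.** *Let $1=f_0,f_1,\dots,f_{p-1}$ be rational, with $0<f_{k+1}<f_k/p$. Then the following holds.*

I) *For every $A\subseteq V$, $P$ is a strictly positive probability distribution on the decomposable graphs with node set $A$. It is invariant under isomorphism and consistent under taking induced subgraphs.*

II) *$P(G)$ can be computed exactly in polynomial time, with no restriction on the clique sizes of $G$.*

III) *Algorithm 2 runs in polynomial time and returns each decomposable $G_+$ on $A+z$ with $G_+[A]=G$ with probability $P(G_+)/P(G)$.*

*Consequently, inserting the nodes of $V$ in any fixed order by Algorithm 2 gives a graph with law $P$.*

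**Example 2.** On three nodes, the graphs have the following probabilities, which sum to one.

| Graph | Labelings | $P(G)$ |
|---|---|---|
| no edge | 1 | $(1-3f_1)^2$ |
| one edge | 3 | $2f_1(1-3f_1+f_2)$ |
| path | 3 | $3f_1^2-4f_1f_2$ |
| triangle | 1 | $6f_1f_2$ |

Now consider a clique–separator factorization law
$$\pi_p(G)\propto\prod_{C}\phi_p(|C|)\Big/\prod_{S}\psi_p(|S|),\tag{9}$$
where $C$ runs over the cliques and $S$ over the separators of a junction tree, with multiplicity. A Markov scheme on graphs which adds the nodes $1,\dots,p$ in turn, keeps the earlier induced subgraphs and ends in $\pi_p$ must use the conditional probabilities of $\pi_p$ in its last step.

**Theorem 6.** *Let $\phi_p$ and $\psi_p$ be any positive rational potentials computable in time polynomial in $p$. Given $p$ and a decomposable graph $G$ on $V$, computing $\pi_p(G\mid G[V-p])$ is #P-hard under polynomial-time Turing reductions. Hence so is computing the probabilities of induced subgraphs.*

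## 6. Applications

Take $P$ as the prior, and let $\ell_m(G)$ be the marginal likelihood of the first $m$ variables. An SMC sampler with targets proportional to $P(G)\ell_m(G)$ and with Algorithm 2 as proposal has the incremental weight $\ell_{m+1}(G_+)/\ell_m(G)$. No backward kernel or count of junction trees is needed.

Since the order is immaterial, any fixed set of nodes can also be deleted and reinserted. This is an exact Gibbs step for $P$. Used as a proposal for the posterior, it is accepted with probability $\min\{1,\ell_p(G')/\ell_p(G)\}$, as in the samplers of Neal [2000] for Dirichlet process mixtures. We make no claim about mixing times or the number of particles required.

Dense graphs on unboundedly many nodes can be obtained at the cost of auxiliary variables. Draw $N$ from a law with unbounded support, and draw $D$ on $N$ labels with the size weights $f_k=(N+1)^{-k}$. Give the nodes $1,2,\dots$ independent uniform labels, and join two nodes if their labels are equal or adjacent. Replacing nodes by complete sets preserves decomposability, so this is an infinite exchangeable process with full support on decomposable graphs. Given $N$, the first $n$ nodes form a specified partition into $k$ classes, with a specified perfect DAG $D'$ on the classes, with probability
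$$N(N-1)\cdots(N-k+1)\,N^{-n}\,W(D').$$
We do not know how to sum out the partition in polynomial time.

## 7. Summary

The identity (3) yields sparse exchangeable laws on all decomposable graphs with $p$ nodes. They can be generated node by node in any order, and all their marginals are computable in polynomial time. For the laws (9), the same computation is #P-hard. It remains open whether an infinitely exchangeable law with full support can have graph probabilities that are exactly computable in polynomial time.

## Appendix A.

**Lemma 2.** *For admissible weights, $0\le d_v(T,X)\le f_v(T)\sum_{c\in X}\theta_{vc}$. In particular, $0<h_v(T,X)\le f_v(T)$.*

*Proof.* Let $s_j$ be the sum of $f_v(T\cup Q)$ over the complete sets $Q\subseteq X$ of size $j$. Then $s_{j+1}\le s_j\sum_{c\in X}\theta_{vc}\le s_j$. Hence $d_v(T,X)=s_1-s_2+\cdots$ lies in $[0,s_1]$. ∎

We use repeatedly that a matrix with rows $e_v-e_{\sigma(v)}$, for a map $\sigma:I\to I\cup\{0\}$, has determinant zero if $\sigma$ has a cycle and one otherwise. Indeed, the rows of a cycle sum to zero, and without cycles the matrix is unitriangular in a suitable order.

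**Lemma 3.** *Let $I\subseteq V$, $o\in I\cup\{0\}$ and $\tau:V\to I\cup\{0\}$. Let $M$ be a square matrix indexed by $I$. Suppose that each row $v$ is either a pointer $e_v-e_u$ with $u\in I-v$, or has the form*
$$e_v-e_{g(v)}-\sum_c\lambda_{vc}(e_v-e_{\tau(c)}),\qquad g(v)\in\{0,o\},\quad 0\le\lambda_{vc}\le\theta_{vc}.\tag{10}$$
*If $o\neq0$, suppose that row $o$ has the form (10) with $g(o)=0$. Assume (A1), or assume (A2) and $o=0$. If the pointers contain no cycle, then $\det M>0$.*

*Proof.* Multiply all $\lambda_{vc}$ by $s\in[0,1]$. The determinant is one at $s=0$, so it suffices to show that no matrix satisfying the hypotheses is singular.

Suppose that $M\xi=0$ with $\xi\ne0$. Put $\xi_0=0$, and let $\Delta>0$ be the difference between the largest and smallest values of $\xi$ on $I\cup\{0\}$. Since $\xi$ is constant along pointers, these values are attained at indices $v$ and $v'$, each of which is $0$ or has a row of the form (10).

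Under (A1), each row $u$ of the form (10) gives $|\xi_u-\xi_{g(u)}|<\Delta/3$. The indices $v$ and $v'$ are joined by at most three pairs $\{u,g(u)\}$. Thus $\Delta<\Delta$, a contradiction.

Under (A2) with $o=0$, we have
$$\xi_v\le\sum_c\theta_c(\xi_v-\xi_{\tau(c)}),\qquad -\xi_{v'}\le\sum_c\theta_c(\xi_{\tau(c)}-\xi_{v'}),$$
also when $v$ or $v'$ is $0$. Adding these gives $\Delta\le\Delta\sum_c\theta_c<\Delta$. ∎

*Proof of Lemma 1.* I) Suppose that $X$ has two sources. They are not adjacent, and a shortest path between them in $X$ has both end edges directed inwards. The path therefore contains a node with two non-adjacent parents, which is impossible. Following parents within $X$ from any node leads to the source.

II) We show by induction along the topological order that every parent $c$ of a node $b\in\mathrm{De}(u)$ lies in $\mathrm{De}(u)\cup T$. This is clear for $b=u$. Otherwise $b$ has a parent $b'\in\mathrm{De}(u)$. Then $c$ equals $b'$, or is a child of $b'$, or is a parent of $b'$, and the claim follows. Thus $\mathrm{De}(u)$ is a component of the complement of $T$.

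If in addition $b\in L(T)$, then $T\subseteq\mathrm{pa}(b)$ by acyclicity, so $b'\in L(T)$. Hence $C_u$ is connected with source $u$, and it is a component of $L(T)$.

III) If $c$ is a parent of some node of $T$, then by acyclicity it is a parent of the last one. Otherwise $T\subseteq\mathrm{pa}(c)$, and completeness gives $\mathrm{pa}(c)\subseteq T\cup L(T)$. The source of a component of $L(T)$ therefore lies in $\mathrm{Ch}(T)$ or is a parent of the last node of $T$. These parents are pairwise adjacent, so at most one source is of the second kind. ∎

*Proof of Theorem 2.* Write $F(H)$ for the right-hand side of (3), and fix $D\in\mathcal D_A$. For $v\in\mathrm{Ch}(T)$, the row (1) expands as
$$r_v=\sum_{Q_v\subseteq L(T)\setminus C_v\text{ complete}}(-1)^{|Q_v|}f_v(T\cup Q_v)\,(e_v-e_{\sigma(v)}).$$
Here $\sigma(v)=u$ if $\emptyset\ne Q_v\subseteq C_u$, and $\sigma(v)=0$ if $Q_v=\emptyset$. By multilinearity, $W(D)$ is the sum of $\prod_v(-1)^{|Q_v|}f_v(\mathrm{pa}(v)\cup Q_v)$ over the families of complete sets $Q_v\subseteq L(\mathrm{pa}(v))$ for which $\sigma$ has no cycle. A set $Q_v$ meeting $C_v$ counts as the cycle $\sigma(v)=v$.

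Let $D'$ be the directed graph with parent sets $\mathrm{pa}(v)\cup Q_v$. We claim that $\sigma$ has a cycle if and only if $D'$ has one. If $\sigma(v)=u\ne0$, then $D'$ contains a directed walk of positive length from $u$ to $v$. This proves one direction.

For the other, take a closed directed walk in $D'$ that uses the least possible number $k\ge1$ of edges outside $D$. Let these edges be $c_i\to v_i$, in order and with indices modulo $k$. Put $T_i=\mathrm{pa}(v_i)$, and note that $c_{i+1}\in\mathrm{De}(v_i)$ in $D$. If $k=1$, then $c_1\in C_{v_1}$ and $\sigma(v_1)=v_1$.

If $k\ge2$, minimality gives $v_{i+1}\notin\mathrm{De}(v_i)$, so $T_{i+1}$ is disjoint from $\mathrm{De}(v_i)$. All nodes of $T_{i+1}$ are adjacent to $c_{i+1}$, so Lemma 1 II) gives $T_{i+1}\subseteq T_i$. Hence all the $T_i$ coincide, $c_{i+1}\in C_{v_i}$, and $\sigma(v_{i+1})=v_i$. This proves the claim.

For $D'\in\mathcal D_A$, let $m(D')$ be the set of its edges that join two parents of a common node. The families just counted correspond to the acyclic $D'\supseteq D$ whose parent sets are complete in $D$. Therefore
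$$W(D)=\sum_{D'\in\mathcal D_A:\ m(D')\subseteq D\subseteq D'}(-1)^{|D'|-|D|}F(D').$$
Every edge set between $m(D')$ and $D'$ is a perfect DAG. Summing over $D\supseteq H$, we find that the coefficient of $F(D')$ is one if $H\cup m(D')=D'$ and zero otherwise.

This equality holds for $D'=H$. Suppose that it holds for some $D'\ne H$, and choose an edge $a\to b$ of $D'\setminus H$ with $b$ last in the order of $D'$. The edge lies in $m(D')$, so $a$ and $b$ have a common child $v$ in $D'$. By the choice of $b$, both $a\to v$ and $b\to v$ lie in $H$. Since $H$ is perfect, so does $a\to b$, a contradiction. ∎

*Proof of Theorem 3.* By Lemma 2, $r_v/f_v(T)$ has the form (10), with $g(v)=0$ and $\tau(c)=u$ for $c\in C_u$. Lemma 3 gives $\det M_T>0$, and Theorem 2 gives total mass one.

A measure on a finite partially ordered set is determined by the masses of the sets $\{x:x\ge y\}$, by downward induction. Applying (3) to $H\in\mathcal D_A$, extended by isolated nodes, proves I). Applying it to the disjoint union of $H\in\mathcal D_A$ and $H'\in\mathcal D_B$ proves II). Summing it over the acyclic orientations of a complete set proves III). ∎

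*Proof of Proposition 1.* Let $D$ have law $W$. Fix $z\in V$, $D_0\in\mathcal D_{V-z}$ and a complete set $Q$ of $D_0$. For every $H\supseteq D_0$ in $\mathcal D_{V-z}$, (3) gives
$$\Pr(D[V-z]\supseteq H,\ \mathrm{pa}(z)\supseteq Q)=f_{|Q|}\Pr(D[V-z]\supseteq H).$$
Downward induction on $H$ yields $\Pr(\mathrm{pa}(z)\supseteq Q\mid D[V-z]=D_0)=f_{|Q|}$.

Let $D_0$ consist of a complete set $S$ of size $k$ and $p-k-1$ further nodes $c$, each with parent set $S$. The events $\mathrm{pa}(z)\supseteq S+c$ are disjoint and imply $\mathrm{pa}(z)\supseteq S$, which proves the inequality. The mean degree is $2(p-1)f_1$. ∎

*Proof of Theorem 4.* **The draws are well defined.** The numbers $h_z(S,L(S))$ are positive by Lemma 2. For complete $Q$,
$$\sum_{S\supseteq Q}h_z(S,L(S))=\sum_{Q'\supseteq Q\text{ complete}}f_z(Q')\sum_{Q\subseteq S\subseteq Q'}(-1)^{|Q'\setminus S|}=f_z(Q).$$
The case $Q=\emptyset$ gives total mass one, and inclusion–exclusion gives (6).

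Let $T$ be active. If $T\not\subseteq S$, then $T\not\subseteq\mathrm{An}(S)$, so no member of $\mathrm{Ch}(T)$ lies in $\mathrm{An}(S)$. If $T\subseteq S$, then $S\setminus T$ is a complete subset of $L(T)$, and $u\in\mathrm{Ch}(T)$ lies in $\mathrm{An}(S)$ exactly when $C_u$ meets it. This justifies the definition of the anchor. It also shows that $o\ne0$ implies $T\subseteq S$ and $S\setminus T\subseteq C_o$.

We check that each choice of options has a nonnegative determinant. Put $\tau(c)=u$ for $c\in C_u$ and $\tau(z)=o$, and let $\tau$ be zero elsewhere. By Lemma 2, an "in" row divided by $f_v(T+z)$ has the form (10) with $g(v)=o$. Since $0<y_v\le\theta_{vz}f_v(T)$, an "out" row divided by $f_v(T)$ has this form with $g(v)=0$. So does $r_o/f_o(T)$ when $o\ne0$. Lemma 3 therefore covers every case except (A2) with $o\ne0$.

In that case, put $x=h(T,L(T))$. Then $r_v=xe_v+\sum_{u\in\mathrm{Ch}(T)}d(T,C_u)e_u$ for every index $v$. Subtracting $r_o$ from an "out" row gives $(x-y_v)(e_v-e_o)$, and $x>y_v$ by Lemma 2 and (A2). All rows except $r_o$ now have coordinate sum zero, while $r_o$ has sum $h(T,C_0)>0$. The determinant is therefore $h(T,C_0)$ times the minor without row and column $o$. Lemma 3 with anchor $0$ applies to this minor.

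By multilinearity, the determinants of all choices sum to
$$Z_T=\det M_T\quad(T\ne S),\qquad Z_S=h_z(S,L(S))\det M_S,\tag{11}$$
where $M_S$ denotes the matrix before enlargement. These sums are positive. The output of the algorithm satisfies (5) by construction.

**The prospective neighbors are correct.** Fix $(S,R)$ satisfying (5), and put $N=S\cup R$. Given $S$, induction along the topological order shows that the algorithm returns $R$ exactly when
$$J_T=\mathrm{Ch}(T)\cap R\quad\text{for all }T\subseteq N.\tag{12}$$
Every $T\subseteq N$ with $\mathrm{Ch}(T)\neq\emptyset$ is active. Fix an active $T\subseteq N$, assume (12) for the larger sets, and put $J=\mathrm{Ch}(T)\cap R$. We claim that
$$N\cap L(T)=\bigcup_{u\in J+o}(X\cap C_u).\tag{13}$$

First let $u\in U\setminus J$. Then $C_u$ misses $S$. A first node of $C_u\cap R$ would differ from $u$, and by (5) it would have a parent in $C_u\cap N$. Hence $C_u\cap N=\emptyset$.

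For $c$ in the other components, we show by induction that $c\in N$ if and only if $c\in X$. Both hold for $c\in S\cup J$. For the remaining nodes, Lemma 1 III) leaves three cases.

- The node $c$ is a parent of the last node $t$ of $T$. If $T\not\subseteq S$, then $t$ descends from a node of $R$, so $t\in R$. Then $c\in N$ by (5) and $c\in X$ by (b). If $T\subseteq S$, then $c\in\mathrm{An}(S)\setminus S$, and $c$ lies in neither set.
- We have $\mathrm{pa}(c)=T$. Then $c=o\in\mathrm{An}(S)\setminus S$, and $c$ lies in neither set.
- We have $\mathrm{pa}(c)\supsetneq T$. By (5) and (12), $c\in R$ exactly when $\mathrm{pa}(c)\subseteq N$ and $c\in J_{\mathrm{pa}(c)}$. The nodes of $\mathrm{pa}(c)\setminus T$ are earlier nodes of the same component, so this is rule (c).

Finally, if $o\ne0$, then $X\cap C_0=\emptyset$. Rules (a) and (b) do not apply in $C_0$, and rule (c) requires an earlier node of $X\cap C_0$. This proves (13).

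**The probability of $J$.** Let $M^+_T$ and $M^+_{T+z}$ be the matrices of $D_+$. Sum the determinants over all choices for which $J$ satisfies (8). Choices with a pointer cycle contribute zero. The sum is the determinant with the row $r_o$, if $o\ne0$, and the rows
$$\begin{aligned}
&y_v(e_v-e_o)-\textstyle\sum_{u\in J-v}a_{vu}(e_v-e_u), && v\in J,\\
&r_v-y_v(e_v-e_o)+\textstyle\sum_{u\in J}a_{vu}(e_v-e_u), && v\in U\setminus J.
\end{aligned}$$
If $o\ne0$, add the columns in $J$ to column $o$. The rows in $J$ now vanish outside the columns in $J$, so the matrix is block triangular.

In $D_+$, the nodes with parent set $T+z$ are those of $J$, and the link of $T+z$ is the set (13). For $u\in J$, the set $X\cap C_u$ is connected with source $u$, by rule (c). Hence the block indexed by $J$ is $M^+_{T+z}$.

Let $\bar r_v$ be $r_v$ with $e_u$ replaced by $e_o$ for all $u\in J$. The other block has the row $\bar r_o$, if $o\ne0$, and the rows
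$$\bar r_v-\Big(y_v-\sum_{u\in J}a_{vu}\Big)(e_v-e_o),\qquad v\in U\setminus J.$$
Put $Y=\bigcup_{u\in J+o}C_u$. By (13), the part of the link of $T$ in $D_+$ with index $o$ is $Y+z$, and the other parts are unchanged. Splitting the complete subsets of $Y+z$ according to whether they contain $z$ gives
$$d_v(T,Y+z)=d_v(T,Y)+h_v(T+z,Y\cap N)=\sum_{u\in J+o}d_v(T,C_u)+y_v-\sum_{u\in J}a_{vu}.$$
By (1), the second block is $M_T^+$.

Thus, given any earlier draws that agree with (12), we have $J_T=J$ with probability $\det M_T^+\det M^+_{T+z}/Z_T$. For $T\not\subseteq N$, we have $M_T^+=M_T$, and no node has parent set $T+z$. Multiplying over the active $T\subseteq N$, including the probability of $S$ and using (11) gives $W(D_+)/W(D)$.

The algorithm evaluates polynomially many determinants and sums (4). For the two named families, these are integer polynomials in the parameters, with degrees and coefficient bit lengths polynomial in $p$. This gives the running time. ∎

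*Proof of Theorem 5.* Part I) follows from Theorems 1 and 3 and formula (2). For the other parts, fix $G$ on $A$ with $|A|=n\ge1$. All links below are taken in $G$.

**A recursion.** Call a nonempty connected set $B$ a *block* if $T=\mathrm{neig}(B)$ is complete. Consider a perfect orientation of $G[B\cup T]$ with no edge from $B$ to $T$, which exists by Theorem 1. The source $v$ of $B$ has $\mathrm{De}(v)=B$, so Lemma 1 II) gives $\mathrm{pa}(v)=T$. It also shows that $B\cap L(T)$ is nonempty and connected, and hence a component of $L(T)$.

Let $X$ be a set whose components $B_1,\dots,B_q$ are blocks. For each complete $T$, let $X_T$ be the union of the $B_i$ with $\mathrm{neig}(B_i)=T$, and let $m_T$ be their number. Starting from $\Lambda(\emptyset)=1$, define
$$\Lambda(X)=\prod_{T:\ m_T\ge1}h(T,L(T)\setminus X_T)\,h(T,L(T))^{m_T-1}\ \prod_{i=1}^q\Phi(B_i),\tag{14}$$
$$\Phi(B)=\sum_{v\in B\cap L(\mathrm{neig}(B))}\Lambda(B-v).\tag{15}$$
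The components of $B-v$ are blocks, since their neighbors lie in the complete set $\mathrm{neig}(B)+v$.

We claim that $P(G)=\Lambda(A)$. Consider the acyclic orientations of the edges meeting $X$ in which no edge leaves $X$ and all nodes of $X$ have complete parent sets. Each arises exactly once by choosing a source $v_i\in B_i\cap L(\mathrm{neig}(B_i))$ for every $i$, and then such an orientation for every $B_i-v_i$. The terms in the full expansion of $\Lambda(A)$ therefore correspond to the perfect DAGs $D$ with skeleton $G$.

The parent set of a node in $B_i-v_i$ meets $B_i$ and lies in $B_i\cup\mathrm{neig}(B_i)$. It thus differs from the parent sets of the sources and from those in other components. So each group $\mathrm{Ch}(T)$ of $D$ is selected in a single use of (14), where $m_T=|\mathrm{Ch}(T)|$ and $L(T)\setminus X_T=C_0$. By (2), the term of $D$ is $W(D)$. This proves the claim.

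**Evaluation in polynomial time.** Call a complete set a *stop* if its link is empty or disconnected. In a fixed perfect orientation, a stop with empty link equals $\mathrm{pa}(v)+v$, where $v$ is its last node. A stop with disconnected link equals some $\mathrm{pa}(v)$, by Lemma 1 III). Hence there are at most $2n$ stops, and they can be listed in polynomial time.

Let $B$ be a block with $T=\mathrm{neig}(B)$, and let $Q$ be complete with $T\subsetneq Q\subseteq T\cup B$. Then $L(Q)\subseteq B\setminus Q$. If $Q$ is not a stop, exactly one component $B'$ of $B\setminus Q$ has $\mathrm{neig}(B')=Q$, and it contains $L(Q)$. Its contribution to (14) is $f_{|Q|}\Phi(B')$. For $v\in L(Q)$, all components of $B'-v$ are adjacent to $v$, while the other components of $B\setminus Q$ are not. Consequently,
$$\Lambda(B\setminus Q)=f_{|Q|}\sum_{v\in L(Q)}\Lambda(B\setminus(Q+v)).$$
Apply this repeatedly to (15) until a stop is reached. We obtain
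$$\Phi(B)=\sum_{Q\text{ stop},\ T\subsetneq Q\subseteq T\cup B}\nu(T,Q)\,f_{|T|+1}\cdots f_{|Q|-1}\,\Lambda(B\setminus Q).\tag{16}$$
Here $\nu(T,Q)$ counts the orders in which $Q\setminus T$ can be added to $T$ without passing through an intermediate stop. Classifying all orders by the first stop reached gives
$$\nu(T,Q)=|Q\setminus T|!-\sum_{Q'\text{ stop},\ T\subsetneq Q'\subsetneq Q}\nu(T,Q')\,|Q\setminus Q'|!.$$

The components of $B\setminus Q$ in (16) are components of $A\setminus Q$. Over all stops $Q$ there are at most $2n^2$ such blocks. We tabulate $\Phi$ on them in order of increasing size, using (4), (14) and (16). The same formulas then give $\Phi(B)$ for any block, and $\Lambda(X)$ for any $X$ whose components are blocks. Bit lengths are polynomial as in the proof of Theorem 4. This proves II).

To draw $D$ given $G$, follow (14) and (15), choosing the source $v$ of $B$ with probability $\Lambda(B-v)/\Phi(B)$. All terms are positive by Lemma 2, and there are $n$ choices in total. By Theorem 4, Algorithm 2 then returns $G_+$ with probability
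$$\sum_{D_+\text{ with skeleton }G_+}\frac{W(D_+[A])}{P(G)}\cdot\frac{W(D_+)}{W(D_+[A])}=\frac{P(G_+)}{P(G)}.$$
This proves III). The ratios telescope along any insertion order. ∎

*Proof of Theorem 6.* Counting the independent sets of a graph is #P-complete (Provan and Ball [1983]). Let $\Gamma$ have $n\ge4$ nodes and at least one edge, and let $i_k$ be its number of independent sets of size $k$. Fix $p=n^8+n^2+1$ and $z=p$. We drop the index on the potentials and write $\omega(G)$ for the right-hand side of (9).

For $1\le r\le n$, form $\Gamma_r$ by replacing each node with a complete set of $r$ nodes and each edge with all $r^2$ edges between the corresponding sets. Then $\Gamma_r$ has $r^ki_k$ independent sets of size $k$. Let $K$ be its node set.

For $0\le j\le n^4$, define a decomposable graph $H$ on $V-z$ as follows. The set $K$ is complete. For each edge of $\Gamma_r$, there are $j$ nodes adjacent exactly to its two ends. The remaining $\ell$ nodes are isolated. One query, for the expansion in which $z$ is isolated, determines the sum of $\omega(H_+)/\omega(H)$ over all decomposable expansions $H_+$. We split this sum according to $Y=\mathrm{neig}(z)\cap K$.

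Suppose that $|Y|\le2$. At most one neighbor of $z$ outside $K$ has a neighbor in $K\setminus Y$. Otherwise, a shortest path between two of them through $K\setminus Y$ would form a chordless cycle with $z$. All other neighbors of $z$ outside $K$ have neighborhood $\emptyset$ or $Y$ in $H$. Up to isomorphism, the expansion is thus determined by $Y$, the exceptional node if there is one, and two counts. This part of the sum can be computed directly in polynomial time, with binomial multiplicities.

Suppose that $|Y|\ge3$. Then $H_+$ is decomposable exactly when every neighbor $b\notin K$ of $z$ has $\mathrm{neig}_H(b)\subseteq Y$. For sufficiency, take the nodes in the order $K$, then $z$, then the rest, which gives a perfect orientation. For necessity, let $b$ have a neighbor $c\notin Y$, and choose $a\in Y$ not adjacent to $b$. Then $z,b,c,a$ is a chordless cycle.

In this second case, joining $z$ to $Y$ multiplies $\omega$ by $\gamma(Y)=\phi(|Y|+1)/\psi(|Y|)$ if $Y\ne K$, and by $\gamma(K)=\phi(|K|+1)/\phi(|K|)$ otherwise. Joining $z$ to a node $b\notin K$ of degree $d\in\{0,2\}$ adds $z$ to the clique and the separator of $b$. This multiplies $\omega$ by
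$$t_d=\frac{\phi(d+2)\,\psi(d)}{\phi(d+1)\,\psi(d+1)}>0.$$
Let $e(Y)$ be the number of edges of $\Gamma_r$ within $Y$. We have then determined
$$(1+t_0)^\ell\sum_{Y\subseteq K,\ |Y|\ge3}\gamma(Y)\,(1+t_2)^{j\,e(Y)}.$$

Divide by the first factor and let $j$ vary. The numbers $(1+t_2)^e$, $0\le e\le n^4$, are distinct. Solving a Vandermonde system therefore gives the contribution of the sets with $e(Y)=0$, which is
$$\sum_{k=3}^n\frac{\phi(k+1)}{\psi(k)}\,i_k\,r^k.$$
Interpolation in $r$ gives $i_3,\dots,i_n$, and $i_0,i_1,i_2$ are found directly. All queries use the same $p$, and hence the same potentials. ∎

## Appendix B.

**Algorithm 3** (Drawing the options). Start with the matrix with rows $r_v$, whose determinant is $Z_T>0$. For each $v\in U$ in turn, do the following.

1. For each option of $v$ in (7), compute the determinant with row $v$ replaced by that option.
2. Select an option with probability equal to its determinant divided by the current determinant, and make the replacement.

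By multilinearity, each determinant in step 1 is a sum of determinants of complete choices. These are nonnegative by the proof of Theorem 4. The probabilities in step 2 sum to one, and their product over $v$ is the final determinant divided by $Z_T$.
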